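\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{center}
{\Large\bf A Sharp Smoothness Threshold for Strong Consistency\\[3pt] of Latent Factor Density Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} The Gaussian process transfer prior of Kundu and Dunson represents an observation as a random function of one uniform latent variable plus noise. Existing proofs of strong posterior consistency need the prior to make small noise scales exponentially unlikely. We determine how much smoothness of the Gaussian process removes this need. For observations in $\R^d$, let $s_d=(1+\sqrt{2d+1})/(2d)$. If the paths are H\"older of order $s_d$, then Kullback--Leibler support implies strong consistency, for every prior on the scale and every residual density. For each $s<s_d$ there is a fully supported process with paths of order $s$ for which this implication fails. In single factor density regression, where each variable has its own scale, the sharp threshold is $(1+\sqrt3)/2$ for any number of predictors.

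\section*{1.\quad INTRODUCTION}

A kernel mixture with a common scale has the form
\[
f(y)=\int\Gamma_\sigma(y-u)\,G(du).
\]
If the true density is in the Kullback--Leibler (KL) support of the prior, the posterior is weakly consistent (Schwartz, 1965). For general priors this does not imply strong, that is $L_1$, consistency (Barron, Schervish and Wasserman, 1999). For mixtures, the usual additional assumption is that small values of $\sigma$ have exponentially small prior probability (Ghosal, Ghosh and Ramamoorthi, 1999; Lijoi, Pr\"unster and Walker, 2005). This excludes the half-Cauchy, uniform, exponential and log-normal priors.

Kundu and Dunson (2011) took $G$ to be the law of $\mu(x)$, with $x$ uniform and $\mu$ a Gaussian process (GP), and called the result the Gaussian process transfer (GPT) prior. Their Theorem 4 asserts that KL support implies strong consistency for univariate data, normal residuals, a continuously differentiable mean, and a covariance with four continuous derivatives. Its statement asks little of the prior on $\sigma$, but its proof needs the usual assumption. On a sieve with $\|\mu'\|_\infty\le M_n\asymp\sqrt n$ and $\sigma\ge L_n$, their covering argument gives entropy of order $M_n/L_n$, rather than the displayed $M_nL_n$. Scales below order $n^{-1/2}$ must therefore be exponentially unlikely.

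Later work keeps a restriction of this kind. Pati, Bhattacharya and Dunson (2011), Zhou et al.\ (2017) and Plummer et al.\ (2020) obtained nearly minimax rates at smooth densities, with an inverse gamma prior on $\sigma$. The closest result is that of Bariletto and Walker (2026) for univariate normal mixtures. Under KL support and a logarithmic moment, they allow any prior on $G$, provided $\Pi(\sigma<cn^{-r})$ is exponentially small for some $r<1$. They also allow any fully supported prior on $\sigma$ when $G$ has a conditionally conjugate species sampling prior. The latter argument uses the random partition of a discrete mixture, which the GPT prior does not have.

In this article we prove strong consistency of the GPT posterior with no condition on the prior for $\sigma$, for any residual density and in any dimension. For $d=1$, the four derivatives of the covariance are replaced by H\"older paths of order $(1+\sqrt3)/2\approx1.366$. We show in every dimension that our order cannot be lowered. We also treat the hierarchical squared exponential prior, and find the sharp threshold for single factor density regression.

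\section*{2.\quad DENSITY ESTIMATION}

\subsection*{2.1.\quad Model Specification}

Let $y_1,y_2,\ldots$ be iid from a distribution $P_0$ on $\R^d$ with density $f_0$. The model is
\begin{equation}\label{model}
y_i=\mu(x_i)+\sigma e_i,\qquad x_i\sim\mbox{Uniform}(0,1),\qquad e_i\sim\Gamma,
\end{equation}
where $\mu:[0,1]\to\R^d$ is continuous, $\sigma>0$, and $x_i$ and $e_i$ are independent. Here $\Gamma$ is any fixed probability density on $\R^d$. With $\Gamma_\sigma(u)=\sigma^{-d}\Gamma(u/\sigma)$, an observation has density
\[
f_{\mu,\sigma}(y)=\int_0^1\Gamma_\sigma(y-\mu(x))\,dx,
\]
and we write $P_{\mu,\sigma}$ for its distribution. The standard normal density is $\phi$.

\subsection*{2.2.\quad Prior Specification}

Let $|\cdot|$ be the maximum norm on $\R^d$. The H\"older norms are
\[
\|w\|_s=\|w\|_\infty+\sup_{x\ne x'}\frac{|w(x)-w(x')|}{|x-x'|^s}\quad(0<s\le1),\qquad
\|w\|_s=\|w\|_\infty+\|w'\|_{s-1}\quad(1<s<2).
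\]
We call $\mu$ a \emph{GP of order $s$} if $\mu=m+W$, where $m$ is a fixed continuously differentiable function and $W$ is a centered GP with $\|W\|_s<\infty$ almost surely. A process satisfying the conditions of Kundu and Dunson has every order below 2. A Mat\'ern process has every order $s<2$ below its smoothness parameter.

Let $\Pi$ be the joint prior of $(\mu,\sigma)$, and $\nu$ the marginal prior of $\sigma$. Unless otherwise stated, $\nu$ is arbitrary and $\sigma$ may depend on $\mu$ in any way.

\section*{3.\quad THEORETICAL PROPERTIES}

Write $KL(f_0,f)=\int f_0\log(f_0/f)$ and $\TV(f,g)=\frac12\int|f-g|$. The density $f_0$ is in the KL support of $\Pi$ if $\Pi\{KL(f_0,f_{\mu,\sigma})<\epsilon\}>0$ for all $\epsilon>0$. We say the posterior is \emph{exponentially consistent} at $f_0$ if for every $\epsilon>0$ there is $c>0$ such that, almost surely,
\[
\Pi\{\TV(f_{\mu,\sigma},f_0)>\epsilon\mid y_1,\ldots,y_n\}\le e^{-cn}\quad\mbox{for all large }n.
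\]
This implies strong consistency.

We first identify the KL support for normal residuals, so that the hypothesis of the later theorems can be checked. This is an auxiliary result. For finite normal mixtures, Nguyen (2026) proves that the second moment is necessary, and obtains sufficiency for continuous positive densities of finite entropy by uniform integrability, the device also used here.

\begin{theorem}
Let $\Gamma=\phi$. Suppose $\mu$ and $\sigma$ are independent, $\mu$ has full sup-norm support, and $\nu(0,t)>0$ for all $t>0$. Then $f_0$ is in the KL support if and only if
\begin{equation}\label{moments}
\int|y|^2f_0(y)\,dy<\infty\quad\mbox{and}\quad\int f_0\log_+f_0<\infty.
\end{equation}
\end{theorem}

The main result involves the positive root of $2s(ds-1)=1$, namely
\[
s_d=\frac{1+\sqrt{2d+1}}{2d}.
\]
Thus $s_1=(1+\sqrt3)/2$, $s_2=(1+\sqrt5)/4$ and $s_4=1/2$. Always $s_d>1/d$, and $s_d<1$ for $d\ge2$.

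\begin{theorem}
In model (\ref{model}), let $\Gamma$ be any density and let $\Pi$ be any prior under which $\mu$ is a GP of order $s_d$. Then the posterior is exponentially consistent at every $f_0$ in the KL support of $\Pi$.
\end{theorem}

Theorem 2 contains Theorem 4 of Kundu and Dunson (2011) as stated. It also covers the Mat\'ern process of smoothness $3/2$ in every dimension, and Brownian motion for $d\ge5$. Together with Theorem 1, it shows for example that a Mat\'ern-$3/2$ GPT prior with a half-Cauchy scale is strongly consistent at every density satisfying (\ref{moments}). The next theorem shows that $s_d$ is the smallest possible order.

\begin{theorem}
Let $d\ge1$, $0<s<s_d$, $0<\epsilon<1$ and $\Gamma=\phi$. There are a centered, fully supported GP of order $s$ with independent coordinates, and an independent prior $\nu$ with positive density on $(0,\infty)$, with the following property. The uniform density $f_0$ on $[0,1]^d$ is in the KL support, yet along a deterministic sequence $n_k\to\infty$,
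\[
\Pi\{\TV(f_{\mu,\sigma},f_0)\ge1-\epsilon\mid y_1,\ldots,y_{n_k}\}\to1\quad\mbox{almost surely}.
\]
\end{theorem}

In particular, the two relaxations of Bariletto and Walker (2026), an arbitrary prior on $G$ and an arbitrary prior on $\sigma$, cannot be made at the same time.

Informally, $s_d$ comes from comparing two lengths. Outside a set of exponentially small prior probability, the H\"older norm of the path is at most of order $\sqrt n$. A curve with this norm can visit and pause at every point of a grid of mesh $n^{-1/\{2(ds-1)\}}$, producing a spiky density when $\sigma$ is small. On the other hand, a list of $e^{\delta n}$ candidates locates the path to within order $n^{-s}$. If $s\ge s_d$, the candidates locate the spikes well enough to test for them. If $s<s_d$, the process can shift the spikes independently in many more than $n$ groups, and the average of these spiky densities fits a uniform sample well. This averaging mechanism goes back to Barron, Schervish and Wasserman (1999).

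In computation, the covariance parameters are usually given hyperpriors, and then $\mu$ is no longer marginally Gaussian. For the univariate squared exponential prior, the conclusion of Theorem 2 still holds.

\begin{theorem}
Let $d=1$ and let $\Gamma$ be any density. Suppose that, given $(\tau,C)$, $\mu$ is a GP with a fixed continuously differentiable mean $m$ and covariance $\tau^2\exp\{-C(x-x')^2\}$. If $E\tau^a+Ee^{aC}<\infty$ for some $a>0$, then the posterior is exponentially consistent at every $f_0$ in the KL support, whatever the prior on $\sigma$.
\end{theorem}

Gamma priors on $\tau^{-2}$ and on $C$ satisfy the moment condition.

\section*{4.\quad SINGLE FACTOR DENSITY REGRESSION}

Let $y_{i1}$ be a response and $y_{i2},\ldots,y_{id}$ predictors. The regression model of Kundu and Dunson shares the latent variable but gives each coordinate its own scale:
\begin{equation}\label{reg}
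y_{il}=\mu_l(x_i)+\sigma_le_{il},\qquad l=1,\ldots,d.
\end{equation}
The residual coordinates are independent, with arbitrary fixed densities. We now write $\sigma=(\sigma_1,\ldots,\sigma_d)$ and $f_{\mu,\sigma}$ for the joint density. One scale can be far smaller than the others, and as a result the threshold no longer decreases with $d$.

\begin{theorem}
Consider model (\ref{reg}) with any $d\ge1$.

(i) If $\mu$ is a GP of order $s_1=(1+\sqrt3)/2$, then for any prior on the scales the posterior is exponentially consistent at every $f_0$ in the KL support.

(ii) For each $s<s_1$, strong consistency can fail at a density in the KL support, even with normal residuals, independent fully supported GPs $\mu_l$ of order $s$, and iid scales independent of $\mu$.
\end{theorem}

Theorem 1 also holds in model (\ref{reg}) with iid scales from $\nu$. Under its hypotheses, part (i) therefore applies to every joint density satisfying (\ref{moments}). Writing $u$ for the response and $z$ for the predictors, we have
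\[
\iint|f(u\mid z)-f_0(u\mid z)|\,f_0(z)\,du\,dz\le2\int|f-f_0|,
\]
so the conditional density is estimated consistently as well. For consistency, a single factor thus places no restriction on the true dependence. Kwon and Chae (2023) showed that one latent variable suffices for a sieve maximum likelihood estimator of smooth multivariate densities.

\section*{5.\quad DISCUSSION}

Smoothness of the transfer function can replace all tail conditions on the scale prior, and Theorems 2, 3 and 5 give the exact amount required, including the endpoint. The threshold concerns the class of all GPs of a given order. The process in Theorem 3 is specially constructed, and we do not claim that standard rough processes, such as Brownian motion with $d=1$, lead to inconsistency. We leave open that question, the thresholds for several latent factors, and contraction rates under unrestricted scale priors.

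\section*{APPENDIX: PROOF OF RESULTS}

Throughout, $Y=\mu(X)+\sigma e$ is a draw from $P_{\mu,\sigma}$, with coordinates $Y_l$, and
\[
D_n=\int\prod_{i=1}^n\frac{f_{\mu,\sigma}(y_i)}{f_0(y_i)}\,d\Pi .
\]

\subsection*{Proof of Theorem 1}

We allow $\sigma$ to be a vector of scales. Each $f=f_{\mu,\sigma}$ is bounded and has $\int e^{a|y|^2}f<\infty$ for some $a>0$. If $KL(f_0,f)<\infty$, boundedness gives $\int f_0\log_+f_0<\infty$, and the Donsker--Varadhan inequality gives
\[
a\int|y|^2f_0\le KL(f_0,f)+\log\int e^{a|y|^2}f<\infty .
\]

Conversely, assume (\ref{moments}) and put $g_\sigma=f_0*\phi_\sigma$, with all $\sigma_l\le1$. Partition $\R^d$ into boxes $Q$ with sides $\sigma_l$. On $Q$ we have $g_\sigma\ge c_dP_0(Q)/\mathrm{vol}(Q)$, where $c_d=(2\pi e)^{-d/2}$. Hence $\int f_0e^{-|y|}/g_\sigma$ is bounded uniformly in $\sigma$. It follows that
\[
\log_+(f_0/g_\sigma)\le\log_+f_0+|y|+\log_+(e^{-|y|}/g_\sigma)
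\]
is uniformly integrable under $P_0$. As $\sigma\to0$, $g_\sigma\to f_0$ in $L_1$, so the left side tends to zero in probability. Thus $KL(f_0,g_\sigma)\to0$.

Fix $\sigma$ in the support of its prior with $KL(f_0,g_\sigma)<\epsilon$. If $G_j\to P_0$ weakly and $\sigma^{(j)}\to\sigma$, then $G_j*\phi_{\sigma^{(j)}}\to g_\sigma$ pointwise. By tightness, the logarithms of these densities are bounded in absolute value by a fixed multiple of $1+|y|^2$. By dominated convergence, $KL(f_0,G*\phi_{\sigma'})<\epsilon$ for all $(G,\sigma')$ in a product neighborhood of $(P_0,\sigma)$. The map from $\mu$ to the law of $\mu(X)$ is continuous. Its range is weakly dense, since continuous paths approximate step functions in measure. The neighborhood therefore has positive prior probability. \qed

\subsection*{Proof of Theorem 2}

We prove Theorem 5(i) at the same time. The first lemma is Schwartz's argument, with tests of the type used by Yatracos (1985). Given $\eta>0$, say that a Borel set $A$ \emph{detects} $(\mu,\sigma)$ if $|P_{\mu,\sigma}(A)-P_0(A)|\ge2\eta$.

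\begin{lemma}
Let $f_0$ be in the KL support and $\epsilon,\eta,c>0$. Suppose that for large $n$ there are a parameter set $S_n$ with $\Pi(S_n^c)\le e^{-cn}$ and a family $\mathcal A_n$ of at most $e^{\eta^2n}$ sets, such that each $(\mu,\sigma)\in S_n$ with $\TV(f_{\mu,\sigma},f_0)>\epsilon$ is detected by a member of $\mathcal A_n$. Then the posterior probability of $\{\TV(f_{\mu,\sigma},f_0)>\epsilon\}$ decays exponentially, almost surely.
\end{lemma}

\begin{proof}
Let $\psi_n$ indicate that the empirical frequency of some $A\in\mathcal A_n$ differs from $P_0(A)$ by at least $\eta$. By Hoeffding's inequality $E_0\psi_n\le2e^{-\eta^2n}$, so $\psi_n=0$ eventually. Also $E_{\mu,\sigma}(1-\psi_n)\le e^{-2\eta^2n}$ at detected parameters. The posterior numerator, multiplied by $1-\psi_n$, thus has expectation at most $e^{-2\eta^2n}+e^{-cn}$. By Markov's inequality and the Borel--Cantelli lemma, it decays exponentially almost surely. Finally, KL support gives $e^{\beta n}D_n\to\infty$ almost surely for every $\beta>0$ (Schwartz, 1965).
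\end{proof}

The second lemma combines the sieve of van der Vaart and van Zanten (2008) with a small ball bound obtained from path regularity; see Aurzada (2009) for bounds of this kind.

\begin{lemma}
Let $W$ be a centered GP with $\|W\|_s<\infty$ almost surely, and let $\delta,\theta>0$. There are $\gamma,c>0$ such that the following holds for large $n$, with
\[
M=\gamma\sqrt n,\qquad h=M^{-2s}.
\]
There are at most $e^{\delta n}$ Borel subsets of $\{\|w\|_s\le M/2\}$, each of sup-norm diameter at most $\theta^2h$, whose union contains $W$ with probability at least $1-e^{-cn}$.
\end{lemma}

\begin{proof}
Some H\"older ball has probability at least $1/2$. It is covered by $\exp\{O(r^{-1/s})\}$ sup-norm balls of radius $r$ (Kolmogorov and Tikhomirov, 1961). By Anderson's inequality, none of these is more probable than the centered ball. Hence, for some $K$,
\[
P(\|W\|_\infty\le r)\ge\exp(-Kr^{-1/s}),\qquad 0<r\le1.
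\]
Put $u=\delta n/5$ and $r=(K/u)^s$, so that this probability is at least $e^{-u}\ge\Phi(-\sqrt{2u})$, where $\Phi$ is the normal cdf.

Let $H$ be the ball of radius $2\sqrt{2u}$ in the Cameron--Martin space of $W$. By Borell's (1975) inequality, $W$ is within distance $r$ of $H$ with probability at least $\Phi(-\sqrt{2u}+2\sqrt{2u})\ge1-e^{-u}$. By the Cameron--Martin formula, each ball of radius $r$ centered in $H$ has probability at least $e^{-4u}e^{-u}$. A maximal subset of $H$ with pairwise distances exceeding $2r$ therefore has at most $e^{5u}=e^{\delta n}$ points. The balls of radius $3r$ around them cover the $r$-neighborhood of $H$.

Intersect these balls with $\{\|w\|_s\le M/2\}$. Their diameters are at most $6(5K/\delta)^sn^{-s}$, which is at most $\theta^2h=\theta^2\gamma^{-2s}n^{-s}$ for small $\gamma$. Fernique's theorem gives $E\exp(a\|W\|_s^2)<\infty$ for some $a>0$, so the intersection removes exponentially small probability.
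\end{proof}

\noindent\emph{Step 1: Constants.} Fix $\epsilon\in(0,1)$, and put $\eta=\epsilon/16$ and $\delta=\eta^2/2$. Choose $R\ge1$ with $P_0(|y|>R)\le\eta$ and $P(|e|>R)\le\eta$. Translations and dilations are continuous in $L_1$, so for small $\theta\in(0,1)$,
\begin{equation}\label{cont}
\TV\{\mathrm{law}(\Lambda e+u),\mathrm{law}(e)\}\le\eta
\end{equation}
whenever $|u|\le\theta$ and $\Lambda$ is diagonal with entries in $[1,1+\theta]$. We will decrease $\theta$ further, depending only on $\eta,R,d$ and $f_0$. We use repeatedly that sets of small enough Lebesgue measure have probability at most $\eta$ under $P_0$, and likewise under its marginals.

Take $s=s_d$ in model (\ref{model}) and $s=s_1$ in model (\ref{reg}). Apply Lemma 2, and call the translates of its sets by $m$ \emph{cells}. Let $S_n$ be the event that $\mu$ lies in a cell. Fix a representative $\mu^*$ of each nonempty cell, so that $\|\mu-\mu^*\|_\infty\le\theta^2h$ on the cell. We construct $\mathcal A_n$ for large $n$.

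\medskip\noindent\emph{Step 2: Large and moderate scales.} Choose $T$ so that each residual coordinate gives probability at most $\eta$ to every interval of length $2R/T$. Then $[-R,R]^d$ detects every parameter with a scale exceeding $T$. Include this set, and assume from now on that all scales are at most $T$.

The grid $\mathcal G=\{\theta h(1+\theta)^j:j\ge0\}\cap(0,T]$ has $O(\log n)$ points. For each cell and each $\sigma^*$ with entries in $\mathcal G$, include the set $A^*=\{f_{\mu^*,\sigma^*}>f_0\}$. If $\TV(f_{\mu,\sigma},f_0)>\epsilon$ and
\begin{equation}\label{close}
\TV(f_{\mu,\sigma},f_{\mu^*,\sigma^*})\le7\eta,
\end{equation}
then $P_{\mu,\sigma}(A^*)-P_0(A^*)\ge\TV(f_{\mu^*,\sigma^*},f_0)-7\eta\ge2\eta$, so $A^*$ detects $(\mu,\sigma)$.

If all scales are at least $\theta h$, round them down to $\mathcal G$. Conditioning on $X$ and using (\ref{cont}) gives (\ref{close}). It remains to treat parameters with a scale below $\theta h$.

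\medskip\noindent\emph{Step 3: A small common scale, $d\ge2$.} Here $s<1$, and $\|\mu\|_s\le M$ on the cells for large $n$. The identity $2s(ds-1)=1$ gives $Mh^{ds}=h$. Thus $t=\theta^{1/s}h^d$ satisfies $Mt^s=\theta h$.

Cover $[0,1]$ by at most $2/t$ intervals $I$ of length at most $t$, with left endpoints $x_I$. If $X\in I$, $|e|\le R$ and $\sigma<\theta h$, then $|Y-\mu^*(x_I)|\le(R+2)\theta h$. The union of the corresponding cubes has $P_{\mu,\sigma}$-probability at least $1-\eta$, and volume at most
\[
2(2R+4)^d\theta^{d-1/s}.
\]
Since $d>1/s$, its $P_0$-probability is at most $\eta$ for small $\theta$. Include this set. It detects all remaining parameters in the cell.

\medskip\noindent\emph{Step 4: Separate scales, or $d=1$.} Now $s=s_1$. With $\alpha=s-1$,
\[
Mh^\alpha=1,\qquad M\sqrt h=M^{1-s}\to0,
\]
and $\|\mu'\|_\infty\le M$ on the cells for large $n$. We treat $\sigma_1<\theta h$, and include the analogous sets for every other choice of coordinates.

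Suppose first that a second scale, say $\sigma_2$, is at most $\sqrt h$. Cover $[0,1]$ by at most $2M/\sqrt h$ intervals of length at most $\sqrt h/M$. As in Step 3, $(Y_1,Y_2)$ lies with probability at least $1-\eta$ in a union of that many squares of side $(2R+4)\sqrt h$, determined by $\mu^*$. Their total area is $O(M\sqrt h)\to0$, so the cylinder over this union detects $(\mu,\sigma)$.

Suppose next that $\sigma_l>\sqrt h$ for all $l\ge2$, which is no restriction when $d=1$. Divide $[0,1]$ into equal intervals $I$ of length $t\in[\sqrt\theta h/2,\sqrt\theta h]$. Put $\kappa=\theta^{\alpha/4}$, so that $\theta h\le2\kappa^2t$. For large $n$, the oscillation of $\mu_1'$ on $I$ is at most
\[
Mt^\alpha/2+\sup_{|x-x'|\le t}|m'(x)-m'(x')|\le\kappa^2.
\]
Let $b_I$ be the slope of the chord of $\mu_1^*$ over $I$. The chord slope of $\mu_1$ differs from it by at most $2\theta^2h/t\le4\kappa^2$. Hence, for every $\mu$ in the cell,
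\begin{equation}\label{slope}
|\mu_1'-b_I|\le5\kappa^2\quad\mbox{on }I.
\end{equation}
Call $I$ \emph{flat} if $|b_I|\le\kappa$, and \emph{steep} otherwise. The total length $p$ of the flat intervals depends only on the cell.

\smallskip\noindent\emph{Case $p\ge4\eta$.} If $X$ is in a flat interval $I$ and $|e_1|\le R$, then $|Y_1-\mu_1^*(x_I)|\le(8+2R)\kappa t$. So with probability at least $p-\eta\ge3\eta$, $Y_1$ lies in a set of length at most $(16+4R)\kappa$ determined by $\mu^*$. For small $\theta$, the cylinder over this set has $P_0$-probability at most $\eta$, and it detects $(\mu,\sigma)$.

\smallskip\noindent\emph{Case $p<4\eta$.} Put $\sigma_1^*=\theta h$ and round the other scales down to $\mathcal G$. We prove (\ref{close}) by coupling. Use the same uniformly chosen interval $I$ and the same $e_1$ under both parameters. With probability at least $1-5\eta$, $I$ is steep and $|e_1|\le R$. On this event the functions
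\[
u=\mu_1+\sigma_1e_1,\qquad v=\mu_1^*+\sigma_1^*e_1
\]
satisfy $|u-v|\le2(R+1)\kappa|b_I|t$ on $I$. By (\ref{slope}), their derivatives are within $5\kappa|b_I|$ of $b_I$. For small $\theta$ both are therefore strictly monotone, and their ranges share an interval of length at least $\{1-(4R+9)\kappa\}|b_I|t$. On that interval, the images of the uniform law on $I$ under $u$ and $v$ both have density at least $1/\{(1+5\kappa)|b_I|t\}$.

For small $\theta$ these images thus have common mass at least $1-\eta$. Given $(I,e_1)$, a maximal coupling yields $X$ and $X^*$, each uniform on $I$, with $u(X)=v(X^*)$ with probability at least $1-\eta$. Off the event above, take $X=X^*$. For $l\ge2$ and large $n$,
\[
|\mu_l(X)-\mu_l^*(X^*)|\le\theta^2h+Mt\le2Mh\le\theta\sqrt h/2\le\theta\sigma_l^*.
\]
The other residuals are independent of $e_1$. By (\ref{cont}), the conditional laws of the remaining coordinates given $(X,X^*,e_1)$ are within $\eta$ in total variation. The three errors add to $7\eta$, which proves (\ref{close}).

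\medskip
In all we have used at most $1+e^{\delta n}(|\mathcal G|^d+d^2)\le e^{\eta^2n}$ sets. Lemma 1 completes the proof. \qed

\subsection*{Proof of Theorem 3}

Increasing $s$ if necessary, assume $1/d<s<s_d$. We can then fix exponents
\[
2(ds-1)<p_1<p_2<p_3<1/s<d.
\]
Fix $R\ge1$ with $P(|e|>R)\le\epsilon/3$, and $\theta\in(0,1/3]$ with $2\{2(R+1)\theta\}^d\le\epsilon/3$.

\medskip\noindent\emph{Step 1: Staircases.} Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $0<\eta<1/2$ and $a_1,\ldots,a_N\in\R^d$, define
\[
S_\eta[a_1,\ldots,a_N](x)=a_1+\sum_{j=1}^{N-1}(a_{j+1}-a_j)\,\chi\{(Nx-j)/\eta\}.
\]
This function equals $a_j$ on its $j$th \emph{plateau} $[(j-1+\eta)/N,\,j/N]$. On $[(j-1)/N,j/N]$ it is a convex combination of $a_{j-1}$ and $a_j$, where $a_0=a_1$. Moreover,
\begin{equation}\label{stair}
\|S_\eta[a_1,\ldots,a_N]\|_s\le C_\eta\Big(\max_j|a_j|+N^s\max_{i\ne j}\frac{|a_i-a_j|}{|i-j|^{\min(s,1)}}\Big).
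\end{equation}
Indeed, if $\Delta$ is the last maximum, the first two derivatives are $O(\Delta N)$ and $O(\Delta N^2)$. This proves (\ref{stair}) for $s>1$, and bounds increments over distances at most $1/N$ for $s<1$. For larger distances and $s<1$, the increment is at most $\Delta(N|x-x'|+2)^s$.

Let $L$ be a power of 2 and $N=L^d$. List the centers $z_1,\ldots,z_N$ of the dyadic subcubes of $[0,1]^d$ of side $1/L$ in the order of the Hilbert curve (Butz, 1969). In this order, successive groups of $2^{dr}$ cubes form dyadic cubes of side $2^r/L$, and consecutive groups touch. Taking the least $r$ with $2^{dr}\ge|i-j|$ gives
\begin{equation}\label{hilbert}
|z_i-z_j|\le4|i-j|^{1/d}/L.
\end{equation}

\medskip\noindent\emph{Step 2: The prior.} We construct independent processes $W_k$, scales $\lambda_k$ and sample sizes $n_k$, starting from $\lambda_0=1$ and $n_0=0$. At stage $k\ge1$ make the following choices in order. Their dependence on $k$ is suppressed.
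\begin{enumerate}
\item Choose $\beta\in(0,1/6]$ with $P(\lambda_{k-1}|e_1|\le1)\le e^{-6\beta}$.
\item Choose an integer $K$ such that, for all $\tau\in[K,K+1]$ and every translate $\mathcal L$ of $\mathbb Z^d$,
\begin{equation}\label{riemann}
\sum_{u\in\mathcal L,\ |u|\le K^2}\ \inf_{|w|\le1}\phi_\tau(u-w)\ge e^{-\beta}.
\end{equation}
This is possible because, after rescaling by $\tau$, the sums are lower Riemann sums tending uniformly to $\int\phi=1$ as $K\to\infty$. Put $A=1+d+2d(K^2+3)/\theta^2$.
\item Choose $\eta\in(0,2^{-k}\epsilon/6]$ with $1-\eta\ge e^{-\beta}$ and $(2K^2)^d\eta\le2^{-k-1}\beta/A$.
\item Choose $L$, a large power of 2. Put $N=L^d$, $n=n_k=\lceil L^{p_2}\rceil$ and $\lambda_k=\theta/L$. Let $B$ be the power of 2 in $[L^{p_3},2L^{p_3})$.
\end{enumerate}
Every requirement below that $L$ be large depends only on earlier choices. Note that $n/B\to0$ and $B/N\to0$ as $L\to\infty$. In particular, $B$ divides $N$ for large $L$.

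With $Z,\xi_1,\ldots,\xi_B$ independent $N(0,I_d)$ vectors, set
\begin{gather*}
g=S_\eta[z_1,\ldots,z_N],\qquad J=\frac KL\,S_\eta[\xi_1,\ldots,\xi_B],\\
W_k=L^{-p_1/2}\,\mathrm{diag}(Z)\,g+J .
\end{gather*}
By (\ref{stair}) and (\ref{hilbert}), as $L\to\infty$,
\[
E\|W_k\|_s=O\big(L^{ds-1-p_1/2}+L^{sp_3-1}\sqrt{\log L}\big)\to0.
\]
Take $L$ so large that $E\|W_k\|_s\le2^{-k}\lambda_{k-1}e^{-n_{k-1}}$, $\lambda_k<\lambda_{k-1}/2$, $n_k>n_{k-1}$ and $e^{-\beta n}\le2^{-k}$. Require also that the staircases of stages $1,\ldots,k$ have at most $2N$ plateaus in total.

Then $\mu=\sum_kW_k$ is a centered GP of order $s$ with independent coordinates. Its support contains that of each $J$, which consists of all staircases $S_\eta$ with $B$ steps. Since $B\to\infty$ with $k$, $\mu$ has full support. By Markov's inequality, $U_k=\sum_{j>k}W_j$ satisfies
\begin{equation}\label{tail}
P(\|U_k\|_\infty>\lambda_k)\le e^{-n_k}.
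\end{equation}

Let $\nu$ spread mass $2^{-k-1}$ uniformly on $[\lambda_k/2,\lambda_k]$, and mass $2^{-k-2}e^{-n_k}$ uniformly on $(\lambda_k,\lambda_{k-1}/2)$. Put the remaining mass, at least $1/4$, on $[1/2,\infty)$ with density proportional to $e^{-\sigma}$. By Theorem 1, $f_0$ is in the KL support. We regard the prior and posterior as laws of $(\sigma,W_1,W_2,\ldots)$.

\medskip\noindent\emph{Step 3: The denominator.} We show that at stage $k$,
\begin{equation}\label{denom}
P_0(D_n<e^{-4\beta n})\le2^{-k}.
\end{equation}
Write $\mu=g+J+v$, where
\[
v=\sum_{j<k}W_j+\{L^{-p_1/2}\mathrm{diag}(Z)-I_d\}g+U_k
\]
is independent of $J$. Let $G$ be the event that $\|v\|_\infty\le1/L$ and $\sigma\in[\lambda_k/2,\lambda_k]$. The three terms of $v$ are independent. For large $L$, they have sup-norm at most $1/(3L)$ with probabilities at least $L^{-C}$, $\exp(-3dL^{p_1})$ and $1/2$, respectively. Here $C$ depends only on earlier stages, because the first term is a finite-dimensional centered Gaussian, and the last bound follows from (\ref{tail}). Since $p_1<p_2$, we get $\Pi(G)\ge e^{-\beta n}$ for large $L$.

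Fix $(v,\sigma)$ in $G$. For $y\in[0,1]^d$ let $\mathcal N(y)=\{j:|z_j-y|\le K^2/L\}$. Writing $I_j$ for the $j$th plateau of $g$, define
\[
F(y)=\sum_{j\in\mathcal N(y)}\int_{I_j}\phi_\sigma\{y-z_j-v(x)-J(x)\}\,dx\le f_{\mu,\sigma}(y).
\]
Put $b(j)=\lceil jB/N\rceil$. On $I_j$, the function $J$ involves only $\xi_{b(j)-1}$ and $\xi_{b(j)}$. Call $j$ \emph{regular} if $I_j$ lies in a plateau of $J$, so that $J=K\xi_{b(j)}/L$ there. At most $\eta N+B$ indices are not regular.

Call observation $i$ \emph{good} if the following three conditions hold, and \emph{bad} otherwise:
\begin{itemize}
\item $y_i$ is at distance at least $K^2/L$ from the boundary of $[0,1]^d$;
\item all indices in $\mathcal N(y_i)$ are regular;
\item $|b(j)-b(j')|>1$ whenever $j\in\mathcal N(y_i)$, $j'\in\mathcal N(y_{i'})$ and $i'\ne i$, $i'\le n$.
\end{itemize}
This classification depends only on the data. A given index belongs to $\mathcal N(y_i)$ with probability at most $(2K^2)^d/N$, and $\mathcal N(y_i)$ has at most $(2K^2+1)^d$ elements. Hence, for large $L$,
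\[
P_0(i\mbox{ is bad})\le\frac{2dK^2}{L}+(2K^2)^d\Big(\eta+\frac BN\Big)+3(2K^2+1)^{2d}\frac nB\le\frac{2^{-k}\beta}{A}.
\]
With probability at least $1-2^{-k}$, there are thus at most $\beta n/A$ bad observations.

Now fix the data and average over $\xi=(\xi_1,\ldots,\xi_B)$. For good $i$, $F(y_i)$ depends only on variables $\xi_b$ that occur in no other $F(y_{i'})$. With $\tau^2=K^2+L^2\sigma^2$, normal convolution and (\ref{riemann}) give
\[
E_\xi F(y_i)=\sum_{j\in\mathcal N(y_i)}\int_{I_j}L^d\phi_\tau\{L(y_i-z_j)-Lv(x)\}\,dx\ge(1-\eta)e^{-\beta}\ge e^{-2\beta}.
\]
For bad $i$, keep only an index $j$ with $|y_i-z_j|\le1/(2L)$. Each coordinate of $J(x)$ is centered with variance at most $K^2/L^2$. Jensen's inequality on $I_j$ gives
\[
E_\xi\log F(y_i)\ge\log(1-\eta)-\frac d2\log(2\pi L^2\sigma^2)-\frac{d(9/4+K^2)}{2L^2\sigma^2}\ge-A.
\]
Factor out the good observations by independence, and apply Jensen's inequality to the product over the bad ones. When at most $\beta n/A$ are bad, this gives $E_\xi\prod_iF(y_i)\ge e^{-3\beta n}$. Integrating over $G$ proves (\ref{denom}).

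\medskip\noindent\emph{Step 4: The numerator.} Let $V_k=\{\sigma>\lambda_k\}\cup\{\|U_k\|_\infty>\lambda_k\}$. If $\sigma\ge\lambda_{k-1}/2$, then
\[
E_0\prod_{i=1}^n\frac{f_{\mu,\sigma}(y_i)}{f_0(y_i)}\le P(Y_1\in[0,1])^n\le P(\sigma|e_1|\le1/2)^n\le e^{-6\beta n}.
\]
The rest of $V_k$ has prior probability at most $2e^{-n}$, by the definition of $\nu$ and (\ref{tail}). The posterior numerator of $V_k$ therefore has expectation at most $3e^{-6\beta n}$. By (\ref{denom}),
\[
E_0\,\Pi(V_k\mid y_1,\ldots,y_{n_k})\le2^{-k}+3e^{-2\beta n}\le2^{2-k}.
\]
These bounds are summable, so the posterior probabilities tend to zero almost surely.

\medskip\noindent\emph{Step 5: Densities outside $V_k$.} The transitions between plateaus, over all stages, have total length at most $\epsilon/3$. Off these transitions, $\sum_{j\le k}W_j$ takes at most $2N$ values. Outside $V_k$, $Y$ is therefore within $(R+1)\lambda_k$ of one of these values with probability at least $1-2\epsilon/3$. The corresponding cubes have total volume at most $2N\{2(R+1)\theta/L\}^d\le\epsilon/3$. Since $f_0\le1$, it follows that $\TV(f_{\mu,\sigma},f_0)\ge1-\epsilon$ outside $V_k$. \qed

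\subsection*{Proof of Theorem 4}

The proof limits the oscillation of the density, an idea used for parametric models by Bariletto, Flores and Walker (2025). Take $\epsilon,\eta,R$ as in Step 1 of the proof of Theorem 2, and $\theta$ satisfying (\ref{cont}). We will choose $\kappa\in(0,\eta)$ small and then $\delta>0$ small. Put $r=\lfloor\delta n\rfloor$.

With $Z_j$ iid standard normal and independent of $(\tau,C)$, we can represent
\[
\mu(x)-m(x)=\tau e^{-Cx^2}\sum_{j\ge0}Z_j\frac{(2C)^{j/2}x^j}{\sqrt{j!}}.
\]
The right side is entire. By the Cauchy--Schwarz inequality, it is bounded on the complex disc of radius 4 by
\[
H=\tau e^{48C}\Big(\sum_j2^{-j}Z_j^2\Big)^{1/2}.
\]
By H\"older's inequality $H$ has a finite moment of some positive order, so $P(H>2^r)$ is exponentially small in $n$. When $H\le2^r$, Cauchy's estimates show that truncating the Taylor series at degree $r$ changes the derivative on $[0,1]$ by at most $2^r\sum_{j>r}j4^{-j}\to0$. Also approximate $m'$ by a fixed polynomial. Then, on a set $S_n$ whose complement has exponentially small probability, there is a polynomial $q$ of degree at most $r$ with $\|\mu'-q\|_\infty\le\kappa^2$.

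Divide $[-R,R]$ into $\lfloor\eta^2n\rfloor$ equal bins of width $w$, so that $rw\le3R\delta/\eta^2$ for large $n$. Let $\mathcal A_n$ consist of all unions formed from the bins and $[-R,R]^c$. It has at most $e^{\eta^2n}$ members for large $n$. By Lemma 1, it suffices to show that $\TV(f,f_0)\le\epsilon$ for every undetected $f=f_{\mu,\sigma}$ from $S_n$.

Let $\bar u$ denote the binwise average of a function $u$, and $\|\cdot\|$ the $L_1$ norm on $[-R,R]$. Then
\begin{equation}\label{bin}
\|u-\bar u\|\le2\sup_{|z|\le w}\int|u(y+z)-u(y)|\,dy\le2wV(u),
\end{equation}
where $V(u)$ is the variation of $u$ on $\R$. Since $f$ is undetected, $\|\bar f-\bar f_0\|\le4\eta$ and $P(|Y|>R)\le3\eta$. Also $\|f_0-\bar f_0\|\le\eta$ for large $n$. Hence
\[
2\,\TV(f,f_0)\le\|f-\bar f\|+9\eta,
\]
and it is enough to prove $\|f-\bar f\|\le13\eta$. For $\sigma\ge w/\theta$, this follows from (\ref{cont}) and (\ref{bin}).

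Suppose $\sigma<w/\theta$. Split $[0,1]$ into at most $3r$ intervals on each of which $q$ is monotone and either $|q|\le\kappa$ (flat) or $|q|\ge\kappa$ (steep). The images of the flat intervals under $\mu$ have total length at most $2\kappa$. The bins within distance $Rw/\theta$ of these images have total length at most $2\kappa+6rw(R/\theta+1)$. For small $\kappa$ and $\delta$, they have $P_0$-probability at most $\eta$. Their union with $[-R,R]^c$ does not detect $f$, so it has $P_{\mu,\sigma}$-probability at most $4\eta$. The flat intervals therefore have total length at most $5\eta$.

On a steep interval $I$, $\mu$ is strictly monotone and carries Lebesgue measure to a measure with density $(1/|\mu'|)\circ\mu^{-1}$ on $\mu(I)$. Its $L_1$ distance from $(1/|q|)\circ\mu^{-1}$ is $\int_I|1-\mu'/q|\le\kappa|I|$. The latter function is monotone on $\mu(I)$ and bounded by $1/\kappa$, so its extension by zero has variation at most $2/\kappa$.

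Sum these functions over the steep intervals and convolve with $\Gamma_\sigma$. The result $u$ satisfies $V(u)\le6r/\kappa$ and $\int|f-u|\le5\eta+\kappa\le6\eta$. By (\ref{bin}),
\[
\|f-\bar f\|\le12\eta+12rw/\kappa\le13\eta
\]
for small $\delta$. \qed

\subsection*{Proof of Theorem 5}

Part (i) was proved with Theorem 2. For (ii), construct $\mu_1$ and $\nu$ as in the one-dimensional case of Theorem 3. Let $\mu_2,\ldots,\mu_d$ be independent centered squared exponential GPs, which are smooth and fully supported, and let the scales be iid from $\nu$. Let $f_0$ be the product of the uniform density on $[0,1]$ and $d-1$ standard normal densities. By the proof of Theorem 1, $f_0$ is in the KL support.

For $0<\zeta<1/2$, consider the event that $\|\mu_l\|_\infty\le\zeta$ and $|\sigma_l-1|\le\zeta$ for all $l\ge2$. On this event, for $y=(u,z)\in[0,1]\times\R^{d-1}$,
\[
\frac{f_{\mu,\sigma}(y)}{f_0(y)}\ge f_{\mu_1,\sigma_1}(u)\exp\{-C_d\,\zeta(1+|z|^2)\},
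\]
where $C_d$ depends only on $d$. At stage $k$, choose $\zeta$ after $\beta$ and before $L$. By Markov's inequality, for small $\zeta$ the product of the exponential factors over the sample is at least $e^{-\beta n/2}$ with probability at least $1-2^{-k}$, whatever $n$ is. The event is independent of $(\mu_1,\sigma_1)$. Its prior probability has a positive lower bound depending only on $\zeta$ and $d$, and this bound exceeds $e^{-\beta n/2}$ for large $L$.

With (\ref{denom}), we obtain $D_n\ge e^{-5\beta n}$ with probability at least $1-2^{1-k}$. The numerator bound $3e^{-6\beta n}$ of Step 4 still holds, with $\sigma_1$ in place of $\sigma$. So the posterior probability of $V_k$ again tends to zero almost surely. By Step 5, outside $V_k$ the first marginals of $f_{\mu,\sigma}$ and $f_0$ are at total variation distance at least $1-\epsilon$, and hence so are the joint densities. \qed

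\section*{REFERENCES}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aurzada, F. (2009). Path regularity of Gaussian processes via small deviations. arXiv:0905.3358.
\item Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.
\item Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback--Leibler support. arXiv:2612.37389.
\item Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 536--561.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\item Butz, A. R. (1969). Convergence with Hilbert's space filling curve. \emph{J. Comput. System Sci.} 3, 128--146.
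\item Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. \emph{Ann. Statist.} 27, 143--158.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. (2)} 17, 277--364.
\item Kundu, S. and Dunson, D. B. (2011). Latent factor models for density estimation. arXiv:1108.2720. Published in \emph{Biometrika} 101 (2014), 641--654. Our comments refer to the 2011 version.
\item Kwon, H. K. and Chae, M. (2023). Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. arXiv:2305.06755.
\item Lijoi, A., Pr\"unster, I. and Walker, S. G. (2005). On consistency of nonparametric normal mixtures for Bayesian density estimation. \emph{J. Amer. Statist. Assoc.} 100, 1292--1296.
\item Nguyen, H. D. (2026). Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.
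\item Pati, D., Bhattacharya, A. and Dunson, D. B. (2011). Posterior convergence rates in non-linear latent variable models. arXiv:1109.5000.
\item Plummer, S., Zhou, S., Bhattacharya, A., Dunson, D. and Pati, D. (2020). Statistical guarantees for transformation based models with applications to implicit variational inference. arXiv:2010.14056.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\item van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36, 1435--1463.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
\item Zhou, S., Pati, D., Bhattacharya, A. and Dunson, D. (2017). Adaptive posterior convergence rates in non-linear latent variable models. arXiv:1701.07572.
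\end{list}
\end{small}

\end{document}
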